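\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ones}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs of the Tight Efficiency Guarantees for\\ Strategyproof Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the tight approximation ratios for strategyproof linear regression found by \citet{huang2026}. With $d$ coefficients, the optimal ratio is $d+1$ for deterministic mechanisms, for universally strategyproof mechanisms, and for strategyproofness in expectation under squared individual loss. For strategyproofness in expectation under absolute individual loss, it is $2-1/(\lceil d/2\rceil+1)$.

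Both lower bounds come from one inequality, which says that no agent with an integer label gains by overstating it by one. They need no envelope formula, differential inequality, or measurability assumption. The randomized upper bound comes from one rank-one update and needs no determinants.
\end{abstract}

\section{Introduction}

People who supply training labels may also care about the predictions made for them. Under ordinary least squares, such a person can usually pull their prediction toward their true label by exaggerating it. A strategyproof regression rule removes this incentive at some cost in squared error. The best worst-case ratio between its error and the least-squares optimum is the \emph{price of strategyproofness}.

\citet{chen2018} placed the deterministic price between $2$ and the number of agents. \citet{huang2026} determined it exactly, and also determined the randomized price under absolute and squared individual loss. Most of the work in their proof lies in the two lower bounds. For squared loss, they derive an envelope formula from convex analysis and integrate it over large Euclidean balls. For absolute loss, they prove that an averaged loss is locally Lipschitz, bound its derivative almost everywhere, and integrate the resulting differential inequality. We show that this analysis can be avoided.

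\paragraph{Our results.}
We prove all the guarantees in Table~\ref{tab:results}, with the same constants and in the same generality as \citet{huang2026}. No result from that paper, or from any other paper cited here, is assumed.

The main simplification is in the lower bounds. We let each agent overstate their label by one and add these incentive constraints over a finite box of integer profiles (Lemma~\ref{lem:unit}). For squared loss, the resulting inequality telescopes to $d+1$ (Theorem~\ref{thm:squared}). For absolute loss, it forces about $d/2$ agents to have residual below one, which matches the number that the optimal mechanism interpolates (Theorem~\ref{thm:absolute-lower}).

For the randomized upper bound, we interpolate one agent at a time. Averaging a single update gives both accuracy and incentives (Lemma~\ref{lem:moments}), in place of several computations with principal minors. For the deterministic upper bound, a midpoint argument replaces the appeal to an external group-strategyproofness theorem. A reader who wants only the tight factor $d+1$ needs Theorem~\ref{thm:deterministic}, Lemma~\ref{lem:unit} with its setup, and Theorem~\ref{thm:squared}.

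\begin{table}[t]
\centering
\caption{The guarantees of \citet{huang2026} for individual loss $|z_i-y_i|^p$, with theorem numbers in their paper and in this one. The first three rows have matching lower bounds.}
\label{tab:results}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Incentive requirement & Ratio & There & Here\\
\midrule
Deterministic or universally SP & $d+1$ & 3.1, 4.5 & \ref{thm:deterministic}, \ref{thm:squared}\\
SP in expectation, $p=1$ & $2-1/(\lceil d/2\rceil+1)$ & 4.3, 4.4 & \ref{thm:absolute}, \ref{thm:absolute-lower}\\
SP in expectation, $p=2$ & $d+1$ & 3.1, 4.5 & \ref{thm:deterministic}, \ref{thm:squared}\\
SP in expectation, $p\ne2$ & $<d+1$ & 4.6 & \ref{thm:powers}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Strategic regression.}
The theorems, the mechanisms, the hard design, and the idea of averaging over translations are due to \citet{huang2026}. Our estimate \eqref{eq:accuracy} adapts their Lemma~B.1. Three of their arguments were already short, and we reproduce them for completeness: the efficiency half of Theorem~\ref{thm:deterministic}, the check of the lotteries in Section~\ref{sec:powers}, and the reduction in Appendix~\ref{app:affine}. Group-strategyproofness of absolute-loss minimization is due to \citet{dekel2010}, and its weighted form to \citet{chen2018}. Our midpoint argument streamlines their comparison of risks along the segment between two outcomes.

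\paragraph{Facility location and local deviations.}
For facility location on the line, which is constant fitting, \citet{feldman2013} obtained the ratios $2$ and $3/2$. Their randomized lower bound chains finite deviations between shifted profiles. More generally, adding the constraints between adjacent types is the familiar discrete counterpart of the envelope argument of \citet{myerson1981}.

\paragraph{Sequential sampling.}
Partial interpolation uses the first steps of the determinantal sampler of \citet{hough2006}. The telescoping error estimate in Lemma~\ref{lem:moments} is the argument of \citet{cortinovis2024} for adaptive randomized pivoting, which builds on work of Osinsky. \citet{epperly2025} connects it to the volume-sampling bounds of \citet{derezinski2017}. The expected update of the projector is a case of the one-step identity for randomly pivoted Cholesky \citep{chen2022}. Our observation is that this identity also settles the incentives.

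\section{Model and preliminaries}

\paragraph{Data and dimension.}
The public design $X\in\R^{n\times d}$ has rank $d\ge1$, and agent $i\in[n]$ holds a private label $y_i\in\R$. Coefficients lie in a public nonempty closed convex set $\Theta\subseteq\R^d$. Given reports $y$, a mechanism outputs a possibly random prediction vector $Z(y)\in X\Theta$. We write $e_1,\dots,e_n$ for the standard basis and $\ones=\sum_i e_i$. Norms without a subscript are Euclidean.

\paragraph{Social objective.}
Let $\OPT(y)=\min_{z\in X\Theta}\norm{y-z}^2$. A mechanism is a \emph{$c$-approximation} if $\E\norm{y-Z(y)}^2\le c\,\OPT(y)$ for all $y$.

\paragraph{Individual incentives.}
Fix $p>0$. A mechanism is \emph{strategyproof in expectation} (SPIE) if
\[
\E|y_i-Z_i(y)|^p\le\E|y_i-Z_i(y+\delta e_i)|^p
\qquad\text{for all } i\in[n],\ y\in\R^n,\ \delta\in\R.
\]
For deterministic mechanisms this condition is the same for every $p$ and is called \emph{strategyproofness}. \emph{Group-strategyproofness} also excludes any joint misreport that harms no member of a coalition and helps at least one. A \emph{universally strategyproof} mechanism is a report-independent mixture of deterministic strategyproof ones. Taking expectations shows that it is SPIE for every $p$.

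\section{The deterministic mechanism}

\paragraph{Mechanism: leverage-weighted $\ell_1$-ERM.}
Let $k\le d$ be the affine dimension of $\Theta$, and let $P$ be the orthogonal projector onto the $k$-dimensional space $\operatorname{span}(X\Theta-X\Theta)$. Put $W(a)=\sum_i\norm{Pe_i}\,|a_i|$. Among the minimizers of $W(y-X\beta)$ over $\beta\in\Theta$, choose the one of least norm.

\begin{theorem}[Deterministic upper bound]
\label{thm:deterministic}
This rule is a well-defined, group-strategyproof $(k+1)$-approximation.
\end{theorem}

\begin{proof}
\textbf{Efficiency.}
Since $\sum_i\norm{Pe_i}^2=\tr P=k$, the triangle and Cauchy--Schwarz inequalities give $\norm{Pa}\le W(a)\le\sqrt k\,\norm a$. The component $(I-P)(y-z)$ is the same for all $z\in X\Theta$, so
\[
\norm{y-z}^2\le W(y-z)^2+\OPT(y)\qquad(z\in X\Theta).
\]
In particular, the objective has bounded sublevel sets. Its minimizers therefore form a nonempty compact convex set, which has a unique point of least norm. At a minimizer, comparison with the least-squares fit gives $W(y-z)^2\le k\,\OPT(y)$, and the ratio follows.

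\textbf{Incentives.}
Suppose a coalition changes the reports from $y$ to $y'$, moving the outcome from $z=X\beta$ to $z'=X\beta'$, and no member is harmed. We claim that the midpoint $\bar z=(z+z')/2$ satisfies
\[
|y_i-\bar z_i|+|y'_i-\bar z_i|\le|y_i-z_i|+|y'_i-z'_i|\qquad\text{for every } i.
\]
Outside the coalition, $y_i=y_i'$ and this is convexity. For a member, $|y_i-z_i'|\le|y_i-z_i|$ places $\bar z_i$ between $z_i$ and $y_i$. Passing from the right side to the left then lowers the first term by exactly $|z_i-z_i'|/2$ and raises the second by at most that amount.

The weighted sum of these inequalities is $W(y-\bar z)+W(y'-\bar z)\le W(y-z)+W(y'-z')$. Hence $(\beta+\beta')/2$ is a minimizer for both $y$ and $y'$. By the tie-breaking rule, its norm is at least $\norm\beta$ and at least $\norm{\beta'}$. Strict convexity forces $\beta=\beta'$, so no member gains.
\end{proof}

\section{Strategyproofness in expectation}

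From now on $\Theta=\R^d$. Let $L$ be the column space of $X$ and $H$ the orthogonal projector onto $L$.

\subsection{Absolute individual loss: matching bounds at \texorpdfstring{$p=1$}{p=1}}

Both bounds are governed by the convex function
\[
\varphi(b)=\frac{d+1}{d+1-b},\qquad 0\le b\le d.
\]
Let $m=\lceil d/2\rceil$, and consider the line that agrees with $\varphi$ at $m-1$ and $m$. Substituting $d=2m$ or $d=2m-1$ shows that its value at $d/2$ is
\[
\rho_d=2-\frac1{m+1}.
\]
Its slope $\gamma$ lies in $(0,1]$, because $1\le\varphi(m-1)<\varphi(m)\le2$. By convexity,
\begin{equation}
\label{eq:chord}
\varphi(b)\ge\rho_d+\gamma\,(b-d/2)\qquad(b=0,1,\dots,d),
\end{equation}
with equality at $b=m-1$ and $b=m$.

\paragraph{Mechanism: partial interpolation.}
Start with $B_0=\varnothing$. Given $B_b$, let $P_b$ be the orthogonal projector onto $L_b=\{z\in L: z_i=0\text{ for all }i\in B_b\}$. If $b<d$, form $B_{b+1}$ by adding one agent, choosing $i$ with probability $(P_b)_{ii}/\tr P_b$. These draws ignore the reports. Nobody is drawn twice, since $(P_b)_{ii}=0$ for $i\in B_b$. The fit after $b$ steps is the point $z^b$ closest to $y$ in
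\[
K_b=\{z\in L: z_i=y_i\text{ for all }i\in B_b\}.
\]

\begin{lemma}[One agent at a time]
\label{lem:moments}
For $0\le b\le d$, the space $L_b$ has dimension $d-b$, the set $K_b$ is a translate of $L_b$, and
\[
\E P_b=\frac{d-b}{d}H,\qquad
\E z^b=Hy,\qquad
\E\norm{y-z^b}^2\le\varphi(b)\OPT(y).
\]
\end{lemma}

\begin{proof}
The case $b=0$ is least squares. For the induction step, condition on $B_b$ and write $P=P_b$, $k=d-b$, and $r=y-z^b$, so that $Pr=0$. Suppose agent $i$ is drawn next, and put $u=Pe_i$. Then $u^\top v=v_i$ for every $v\in L_b$, and $\norm u^2=u_i=P_{ii}>0$. Thus $L_{b+1}=L_b\cap u^\perp$ has dimension $k-1$, and
\[
P_{b+1}=P-\frac{uu^\top}{P_{ii}},\qquad
z^{b+1}=z^b+\frac{r_i\,u}{P_{ii}},\qquad
\norm{y-z^{b+1}}^2=\norm r^2+\frac{r_i^2}{P_{ii}}.
\]
Indeed, the point in the middle formula lies in $K_{b+1}$, and its residual is a combination of $r$ and $u$, both orthogonal to $L_{b+1}$. The last formula uses $r\perp u$.

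Averaging with the probabilities $P_{ii}/k$ cancels all three denominators. Agents with $P_{ii}=0$ have $Pe_i=0$, so the conditional expectations are, respectively,
\[
P-\frac{P^2}k=\frac{k-1}{k}P,\qquad
z^b+\frac{Pr}k=z^b,\qquad
\text{at most }\ \frac{k+1}{k}\norm r^2.
\]
The factors telescope over $k=d,d-1,\dots$, which gives the claims.
\end{proof}

\begin{theorem}[Upper bound for absolute loss]
\label{thm:absolute}
Choose $b\in\{m-1,m\}$ with mean $d/2$, independently of the reports and the draws, and return $z^b$. This mechanism is a $\rho_d$-approximation and is SPIE for $p=1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:moments} and the equality case of \eqref{eq:chord}, the ratio is at most $\E\varphi(b)=\rho_d$.

Fix $b$, and let agent $i$ misreport by $\delta$. If $i\in B_b$, their loss rises from $0$ to $|\delta|$. Otherwise $K_b$ is unchanged, so the projection $z^b$ moves by $\delta P_be_i$ and their loss falls by at most $|\delta|(P_b)_{ii}$. By Lemma~\ref{lem:moments}, step $j+1$ draws agent $i$ with probability $\E(P_j)_{ii}/(d-j)=H_{ii}/d$. The expected loss therefore rises by at least
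\[
|\delta|\bigl(\Prb(i\in B_b)-\E(P_b)_{ii}\bigr)=|\delta|\,H_{ii}\,\frac{b-(d-b)}d,
\]
and this averages to zero over $b$.
\end{proof}

\paragraph{One inequality for both lower bounds.}
The \emph{balanced design} has $n=d+1$ and $X\beta=(\beta_1,\dots,\beta_d,-\sum_j\beta_j)$, so that $L=\ones^\perp$. Fix a $c$-approximation $Z$ on this design with $c<\infty$, and let $r(y)=y-Z(y)$. If the labels sum to $t$, then $\OPT(y)=t^2/n$, and so
\begin{equation}
\label{eq:level}
\sum_i r_i(y)=t,\qquad \E\norm{r(y)}^2\le ct^2/n.
\end{equation}
For integers $t\ge0$ and $M\ge1$, let $Q_t$ be the set of the $M^d$ integer profiles with sum $t$ and $1\le y_1,\dots,y_d\le M$. For a function $f$ of the residual, write
\[
\av{f}_t=\lim_{M\to\infty}\frac1{M^d}\sum_{y\in Q_t}\E f(r(y)).
\]
We use only finitely many functions $f$, each of at most quadratic growth, so for each $t$ these averages are bounded by \eqref{eq:level}. We take $M\to\infty$ along a diagonal subsequence on which all of them converge. The operation $\av\cdot_t$ is linear and monotone, and it preserves constants.

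\begin{lemma}[Overstating by one]
\label{lem:unit}
If $Z$ is SPIE for an exponent $p\in\{1,2\}$, then for every integer $t\ge1$,
\[
\av{\norm r_p^p}_{t-1}\le\av{\norm{r-\ones}_p^p}_t .
\]
\end{lemma}

\begin{proof}
An agent who reports $y_i+1$ instead of $y_i$ has error $y_i-Z_i(y+e_i)=r_i(y+e_i)-1$. Hence
\[
\sum_{y\in Q_{t-1}}\E|r_i(y)|^p\le\sum_{y\in Q_{t-1}+e_i}\E|r_i(y)-1|^p.
\]
At most $M^{d-1}$ points of $Q_{t-1}+e_i$ lie outside $Q_t$. Each has sum $t$, so by \eqref{eq:level} its term is bounded independently of $M$. Sum over $i$, divide by $M^d$, and let $M\to\infty$.
\end{proof}

\begin{theorem}[Lower bound for absolute loss]
\label{thm:absolute-lower}
On the balanced design, every $c$-approximation that is SPIE for $p=1$ has $c\ge\rho_d$.
\end{theorem}

\begin{proof}
Let $N(r)=|\{i:r_i<1\}|$, which plays the role of the number of interpolated agents. Let $A(r)=\sum_i\max\{-r_i,0\}$ and $a_t=\av A_t$.

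\textbf{Incentives.}
For every vector $r$, we have $\norm r_1=\sum_ir_i+2A(r)$ and $A(r-\ones)\le A(r)+N(r)$. Lemma~\ref{lem:unit} thus gives $t-1+2a_{t-1}\le t-n+2a_t+2\av N_t$, that is,
\[
\av N_t-d/2\ge a_{t-1}-a_t.
\]
Since $A(r)\le\sqrt n\,\norm r$, \eqref{eq:level} gives $0\le a_t\le\sqrt c\,t$. The nonnegative sequence $a_t/t^2$ tends to zero, so it cannot be eventually strictly increasing. Hence there are infinitely many $t$ with $a_{t-1}\ge(1-1/t)^2a_t\ge a_t-2a_t/t$. For these $t$,
\begin{equation}
\label{eq:count}
\av N_t-d/2\ge-2a_t/t.
\end{equation}

\textbf{Accuracy.}
Suppose $r$ has sum $t\ge n$. Some coordinate is at least one, so $N\le d$. The coordinates below one sum to at most $N-A$, so the other $n-N$ sum to at least $t-d+A$. Cauchy--Schwarz and $\varphi\ge1$ give
\begin{equation}
\label{eq:accuracy}
\frac{n\norm r^2}{(t-d)^2}\ge\frac{n}{n-N}\Bigl(1+\frac A{t-d}\Bigr)^2\ge\varphi(N)+\frac{2A}t .
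\end{equation}
Apply \eqref{eq:chord} to $\varphi(N)$ and average. For every $t\ge n$ satisfying \eqref{eq:count}, we obtain
\[
\frac{ct^2}{(t-d)^2}\ge\rho_d+\gamma\bigl(\av N_t-d/2\bigr)+\frac{2a_t}t
\ge\rho_d+(1-\gamma)\frac{2a_t}t\ge\rho_d.
\]
Letting $t\to\infty$ through these values gives $c\ge\rho_d$.
\end{proof}

\subsection{Squared individual loss: a telescoping lower bound at \texorpdfstring{$p=2$}{p=2}}

\begin{theorem}[Lower bound for squared loss]
\label{thm:squared}
On the balanced design, every $c$-approximation that is SPIE for $p=2$ has $c\ge d+1$. In particular, this holds for deterministic strategyproof and universally strategyproof mechanisms.
\end{theorem}

\begin{proof}
A vector $r$ with sum $t$ has $\norm{r-\ones}^2=\norm r^2-2t+n$. Lemma~\ref{lem:unit} therefore reads
$\av{\norm r^2}_t-\av{\norm r^2}_{t-1}\ge2t-n$.
Summing over $t=1,\dots,T$ and using \eqref{eq:level}, we get
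\[
cT^2/n\ge\av{\norm r^2}_T\ge T(T+1)-nT.
\]
Divide by $T^2$ and let $T\to\infty$ to obtain $c\ge n=d+1$.
\end{proof}

Theorem~\ref{thm:deterministic} attains this bound in all three classes of mechanisms. Appendix~\ref{app:affine} carries both lower bounds over to models with an intercept.

\subsection{Other powers: the lotteries for \texorpdfstring{$p\ne2$}{p not equal to 2}}
\label{sec:powers}

The tight ratios are now proved. Lemma~\ref{lem:moments} at $b=d$ also supplies the moments needed for the last row of Table~\ref{tab:results}.

\paragraph{Mechanism: two interpolating fits.}
Let $U$ and $V$ be independent copies of $z^d$, and return $(1-\xi)U+\xi V$. The independent scalar $\xi$ takes the values $a$, $1-a$, $1/2$ with probabilities proportional to $1$, $1$, $w$. For $p<1$, set $a=1$ and $w=2^p$. For $p\ge1$, set $a=\kappa/2$ and $w=\kappa^{p-2}+\kappa^{2-p}$, where $\kappa=1+\sqrt2$. In this second case, $1-a=-1/(2\kappa)$.

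\begin{theorem}[Upper bound for other powers]
\label{thm:powers}
For every $p>0$, this mechanism is SPIE and has ratio at most $1+dq_p$, where
\[
q_p=\frac{2+2^{p-1}}{2+2^p}\quad(p<1),\qquad
q_p=\frac12+\frac2{2+\kappa^{p-2}+\kappa^{2-p}}\quad(p\ge1).
\]
Moreover, $q_p<1$ unless $p=2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:moments}, the independent vectors $U-Hy$ and $V-Hy$ have mean zero. They are orthogonal to $y-Hy$, so each has second moment at most $(\varphi(d)-1)\OPT(y)=d\,\OPT(y)$. The ratio is therefore at most $1+d\,\E[(1-\xi)^2+\xi^2]=1+dq_p$. The bound $q_p<1$ is clear for $p<1$, and for the remaining $p\ne2$ it follows from $w>2$.

For incentives, condition on the two samples. Since $P_d=0$, a fit depends only on the reports it interpolates. An agent in neither sample has no influence, and a truthful agent in both has no loss. As $\xi$ and $1-\xi$ have the same law, it remains to consider an agent sampled only by $U$. Put $s=V_i-y_i$. After a misreport by $\delta$, their expected loss $\E|\xi s+(1-\xi)\delta|^p$ is a fixed positive multiple of
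\[
\begin{cases}
|s|^p+|\delta|^p+|s+\delta|^p,&p<1,\\[2pt]
|\kappa s-\delta/\kappa|^p+|s/\kappa-\kappa\delta|^p+w|s+\delta|^p,&p\ge1.
\end{cases}
\]
The first expression is least at $\delta=0$ by subadditivity of $|\cdot|^p$. The second is convex in $\delta$. At $\delta=0$ it vanishes if $s=0$, and otherwise its derivative is $p\,s|s|^{p-2}(w-\kappa^{p-2}-\kappa^{2-p})=0$. Truthful reporting is optimal in every case.
\end{proof}

\section{Conclusion and Discussion}

The separation between the two losses is visible in Lemma~\ref{lem:unit}. Subtracting $\ones$ from a residual vector with sum $t$ lowers its squared norm by $2t-n$, however the residual is distributed, so a mechanism gains nothing by spreading it. The change in the $\ell_1$ norm depends on the signs of the coordinates, and fitting about half of the agents exactly is enough to balance it.

The proofs also show how little of the model the lower bounds use. Theorems~\ref{thm:absolute-lower} and~\ref{thm:squared} remain true if labels are integers and the only available lie is to add one. They assume no measurable dependence of the mechanism on the reports. We do not determine the optimal SPIE ratio for $p\notin\{1,2\}$.

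\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix
\section{The lower bounds with an intercept}
\label{app:affine}

We recall the reduction of \citet[Appendix~C.1]{huang2026}, which works for both exponents. Place one agent at each vertex of a nondegenerate simplex in $\R^{d-1}$ and $d^2$ agents at its centroid. An affine function is determined by its arbitrary values $\beta_1,\dots,\beta_d$ at the vertices, and its value at the centroid is their mean.

Any mechanism for this instance yields one for the balanced design. Given $y\in\R^{d+1}$, assign the reports $y_1,\dots,y_d$ to the vertices and $-y_{d+1}/d$ to every centroid agent, and return the vertex values $\beta$. The affine squared error is
\[
\sum_{j=1}^d(\beta_j-y_j)^2+d^2\Bigl(\frac1d\sum_{j=1}^d\beta_j+\frac{y_{d+1}}d\Bigr)^2=\norm{X\beta-y}^2,
\]
so the approximation guarantee carries over.

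SPIE carries over as well. Agents $1,\dots,d$ have the same losses and deviations as the vertex agents. The loss of agent $d+1$ is $d^p$ times the common loss of the centroid agents, and a deviation by agent $d+1$ changes all of their reports. Make these changes one at a time. Each is a unilateral misreport by a centroid agent, so none lowers their common expected loss. Hence the bounds of Theorems~\ref{thm:absolute-lower} and~\ref{thm:squared} hold for affine regression with $d$ coefficients.

\end{document}
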